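# Active multi-task estimation and the size of adaptive confidence sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that splits $n$ samples among $K$ estimation tasks of unknown complexity. Locatelli, Carpentier and Valko solved this problem for matrix completion with adaptive confidence sets, and called for an account of how such sets relate to active learning in any statistical setup. We give one. In every dominated, totally bounded model with nested complexity classes, the minimax errors are given by an explicit formula in the radii of honest confidence balls for a *single* task. One algorithm, Triage, attains the formula for all losses at once, up to a logarithmic factor in the budget, and a factor $\log K$ is unavoidable. Adaptive confidence sets turn out to be *necessary* for the max loss, while the other losses need a weaker property, which we identify. For the sum loss in the Gaussian sequence model, where adaptive confidence sets do not exist, we match the oracle allocation on every problem, with leading constant arbitrarily close to one and an optimal remainder of order $K^2\log\log K/n$.

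## 1 Introduction

A learner with a fixed budget and several estimation tasks should spend more on the harder ones, but it first has to find out which ones they are. For means or linear models, hardness is a variance and can be estimated (Antos et al., 2010; Riquelme et al., 2017). A rank or a smoothness generally cannot. Locatelli et al. (2019) got around this for matrix completion. Their algorithm MALocate relies on the *honest and adaptive confidence sets* of Carpentier et al. (2018). It matches the allocation that knows the ranks, and it is minimax-optimal for the max loss up to logarithms.

In many models, however, such sets do not exist. In $L_2$ they adapt only over smoothness windows $[\beta,2\beta]$ (Robins and van der Vaart, 2006; Cai and Low, 2006), and in $L_\infty$ they do not adapt at all (Low, 1997). Does this limit one algorithm, or active learning itself? Locatelli et al. end their paper by proposing a systematic study of this link.

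The earlier results that we know concern particular models. Minsker (2012) and Bull (2013) obtain active gains under conditions akin to self-similarity, and Locatelli et al. (2017) remove such conditions in classification. Belitser (2015) finds the optimal allocation among the coordinates of a known ellipsoid. Closest to our lower bound, Efromovich (1995) shows that sharp sequential estimation of one function with an assigned risk is possible exactly on windows $(\beta,2\beta]$.

We determine the link in general. Let $w_{i,j}(T)$ be the smallest radius, on class $i$, of a confidence ball that uses $T$ samples and is honest over the larger class $j$. Suppose that the tasks have classes $s_1\ge\dots\ge s_K$, in unknown order. Then the best achievable $k$-th largest error is

$$
e_k(n)\triangleq\max_{k\le m\le K} w_{s_m,s_k}(n/m), \tag{1}
$$

up to numerical constants in $k$ and in the error, and logarithmic factors in $n$ (Theorems 1 and 2). A learner that is told the class of each task pays only the term $m=k$. The other terms are the price of adaptation.

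The lower bound extracts a confidence set from an arbitrary allocation strategy (Theorem 3). For Sobolev classes, the formula shows that the window of free adaptation widens as we move from the max loss to the sum loss, where it becomes unbounded. For the sum loss we then prove a sharp oracle inequality with an optimal remainder (Theorems 4 and 5).

## 2 Multiple estimation setting

We first describe one task and its confidence sets, and then the active problem.

### 2.1 Single task setting

A task is a parameter $\theta\in\Theta$, and its samples are i.i.d. with law $P_\theta$. Errors are measured in a pseudo-metric $\rho$, so $\theta$ may contain nuisance parameters. Complexity is described by nonempty classes

$$\Theta_1\subset\dots\subset\Theta_J=\Theta .$$

We assume that $(\Theta,\rho)$ is totally bounded and that one probability measure $\mu$ dominates all the $P_\theta$. Only the lower bounds use these two conditions. They hold, for example, for Sobolev and Hölder balls in white noise, and for bounded low-rank matrices in Gaussian trace regression.

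### 2.2 Adaptive confidence sets

For $i\le j$ and real $T>0$, let $w_{i,j}(T)$ be the smallest $w$ for which a center $z\in\Theta$ and a radius $\hat r\in[0,\infty]$ can be computed from $\lfloor T\rfloor$ samples, possibly with randomization, so that

$$
\inf_{\theta\in\Theta_j}\mathbb P_\theta\big(\rho(z,\theta)\le \hat r\big)\ge0.9,
\qquad
\inf_{\theta\in\Theta_i}\mathbb P_\theta(\hat r\le w)\ge0.9. \tag{2}
$$

If the infimum defining $w_{i,j}$ is not attained, add an arbitrarily small constant to all radii in our upper bounds. The radius is nondecreasing in $i$ and $j$, and nonincreasing in $T$. The diagonal $w_{i,i}$ is the estimation rate in probability over $\Theta_i$. Adaptive confidence sets exist when $w_{i,j}\lesssim w_{i,i}$.

Our running example is the *Gaussian sequence model*. A sample is $\theta+\xi$, where $\theta\in\ell_2$ and the $\xi_i$ are independent $\mathcal N(0,1)$, and $\rho$ is the $\ell_2$ distance. Write $\Theta(\beta)\triangleq\{\theta:\sum_i i^{2\beta}\theta_i^2\le1\}$ and $a(\beta)\triangleq2\beta/(2\beta+1)$.

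**Proposition 1** (Sobolev radii; Robins and van der Vaart, 2006; Cai and Low, 2006). *Fix $\beta\ge\beta'>0$. For the pair $\Theta(\beta)\subset\Theta(\beta')$ and $T\ge1$, the squared radius is of exact order $T^{-a(\min(\beta,2\beta'))}$.*

### 2.3 Active multiple estimation

A problem is a tuple $(\theta^1,\dots,\theta^K)$. A strategy with budget $n>0$ makes at most $n$ requests. Each request names a task, chosen from the past observations, and returns a fresh sample of it. The strategy then outputs estimators $\hat\theta^k$ and suffers the loss of Locatelli et al. (2019),

$$
\mathcal L_n^p\triangleq\Big(\sum_{k}\rho(\hat\theta^k,\theta^k)^{2p}\Big)^{1/p},\qquad 1\le p\le\infty .
$$

A *profile* is a sequence $\mathbf s=(s_1\ge\dots\ge s_K)$ in $[J]$. Let $\mathcal P(\mathbf s)$ be the set of problems for which some permutation $\sigma$ gives $\theta^{\sigma(k)}\in\Theta_{s_k}$ for all $k$. We call a strategy *informed* if it is told both $\mathbf s$ and $\sigma$. Our lower bounds hold even for strategies that are told $\mathbf s$. Our algorithm is told neither.

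## 3 Triage algorithm

Triage runs for $R\triangleq\lfloor\log_2K\rfloor+1$ rounds of equal budget. Its parameter $B$ sets the confidence level.

> **Algorithm 1: Triage.** Input: $n$, $K$, $B$.
>
> Start with all tasks active. While $N\ge1$ tasks are active:
> 1. For each active task $k$, set $(\hat s^k,\hat\theta^k)\leftarrow$ Diagnose$\big(k,\ n/(RBN)\big)$.
> 2. Keep active the $\lfloor N/2\rfloor$ tasks with the largest $\hat s^k$, and retire the others.
>
> Output: the last $\hat\theta^k$ of each task.

> **Algorithm 2: Diagnose$(k,T)$.** Write $w_{i,j}$ for $w_{i,j}(T)$.
> 1. Draw $B$ fresh batches of $\lfloor T\rfloor$ samples from task $k$.
> 2. For each pair $i\le j$, compute the ball (2) on every batch, and keep the centers of the balls with $\hat r\le w_{i,j}$. If some kept center is within $2w_{i,j}$ of more than $B/2$ kept centers, call it $z_{i,j}$.
> 3. Let $\hat s$ be the smallest $i$ such that, for all $j\ge i$, $z_{i,j}$ is defined and $\rho(z_{i,i},z_{i,j})\le6w_{i,j}$.
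>
> Output: $(\hat s,z_{\hat s,\hat s})$, or $J$ and an arbitrary point if there is no such $i$.

**Computing the estimator.** Step 2 is the majority rule of Nemirovski and Yudin (1983), and step 3 is a comparison in the manner of Lepski (1990). The *apparent class* $\hat s$ may be far below the true class $s$. What matters is that the error is then of order $w_{\hat s,s}$.

**The sampling criterion.** The schedule is that of sequential halving (Karnin et al., 2013). The task that looks $m$-th hardest receives about $n/(mR)$ samples. Bull (2013) uses a related harmonic design for wavelet coefficients. Unlike MALocate, Triage never compares error bounds across tasks, and it does not take $p$ as an input.

## 4 Analysis

We show that (1) is both an upper and a lower bound, and then derive when adaptation is free.

### 4.1 Upper bound on the errors of Triage

**Theorem 1.** *Let $L\triangleq4RB$ and $\alpha\triangleq Je^{-B/6}$. For every profile $\mathbf s$ and every problem in $\mathcal P(\mathbf s)$, with associated permutation $\sigma$, Triage satisfies*

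$$\rho\big(\hat\theta^{\sigma(k)},\theta^{\sigma(k)}\big)\le9\,e_k(n/L).$$

*This holds for each $k$ with probability at least $1-5R\alpha$, and for all $k$ together with probability at least $1-2K\alpha$.*

The proof is in Appendix A. Since $e_k$ is nonincreasing in $k$, the joint statement also bounds the $k$-th largest error. At fixed confidence, $L$ is of order $R\log(2JR)$ for the first statement and $R\log(2JK)$ for the second. From now on we take $B=\lceil6\log(400JK)\rceil$, so that the joint probability is at least $0.995$.

### 4.2 Lower bound

**Theorem 2.** *Fix a profile $\mathbf s$, an index $k$ and $0\le\varepsilon<e_k(80n)$. For any strategy with budget $n$, there is a problem in $\mathcal P(\mathbf s)$ on which, with probability at least $1/160$, more than $k/160$ tasks have error larger than $\varepsilon$.*

In a general model we have no explicit hard instances to work with, so we argue by reduction. A *sequential $(\varepsilon,\delta)$-ball over $\Theta_j$* is a single-task procedure that stops after $\tau$ samples and outputs $\hat\theta$, with $\mathbb P_\theta(\rho(\hat\theta,\theta)>\varepsilon)\le\delta$ for all $\theta\in\Theta_j$. Its *cost* for the profile $\mathbf s$ is

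$$\sum_{m=1}^K\ \sup_{\theta\in\Theta_{s_m}}\mathbb E_\theta\tau .$$

A small cost means that the procedure stops early on the simple classes, while remaining honest over $\Theta_j$.

**Theorem 3.** *Suppose that a strategy with budget $n$ has the following property on every problem in $\mathcal P(\mathbf s)$: in any fixed set of at most $k$ tasks, the expected number of errors larger than $\varepsilon$ is at most $\delta k$. Then for every $\varepsilon'>\varepsilon$ there is a sequential $(\varepsilon',8\delta)$-ball over $\Theta_{s_k}$ of cost at most $8n$.*

We prove both theorems in Appendix B. We hide the real task among $K-1$ simulated ones, a device familiar from direct sum theorems (e.g., Blais and Brody, 2019). Here the simulated tasks have different classes, and their law must serve all classes at once. A minimax argument then removes the priors.

To combine the bounds, let $\mathcal L^p_\star$ be the infimum of the values that some strategy guarantees for $\mathcal L^p_n$, with probability $0.995$, on all of $\mathcal P(\mathbf s)$.

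**Corollary 1** (minimax loss). *With $\Psi(n)\triangleq\max_{k\le m}k^{1/p}\,w_{s_m,s_k}(n/m)^2$,*

$$\tfrac1{160}\Psi(80n)\le\mathcal L^p_\star\le81(1+\log K)^{1/p}\,\Psi(n/L).$$

*For informed strategies, the same bounds hold with the maximum restricted to $m=k$.*

For the worst task there is also an equivalence with no logarithms. Let $V(\varepsilon,\delta)$ be the infimum of the costs of sequential $(\varepsilon,\delta)$-balls over $\Theta_{s_1}$. Let $n_\star(\varepsilon,\delta)$ be the least budget with which each error can be kept at most $\varepsilon$, each with probability $1-\delta$, on all of $\mathcal P(\mathbf s)$.

**Corollary 2** (allocation is equivalent to confidence). *For all $\varepsilon'>\varepsilon$,*

$$\tfrac18V(\varepsilon',8\delta)\le n_\star(\varepsilon,\delta)\le\tfrac2\delta V(\varepsilon,\delta/2)+1 .$$

Corollary 2 concerns a known profile. When the profile is unknown, the factor $R$ in Theorem 1 is a real price.

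**Proposition 2** (price of an unknown profile). *Let $H\ge1$, $K=2^{H+1}-1$ and $\Delta>2$. There are a model with $J=2H$ and profiles $\mathbf s^1,\dots,\mathbf s^H$ with the following properties.*

1. *Given $r$, budget $20(K+1)$ suffices to make all errors at most $\Delta^{r-1}$ on $\mathcal P(\mathbf s^r)$, with probability $0.9$.*
2. *Suppose that one strategy, for every $r$, makes each error smaller than $\Delta^r/2$ on $\mathcal P(\mathbf s^r)$, with probability $0.9$. Then its budget is at least $0.4H(K+1)$.*

Carpentier and Locatelli (2016) found a similar price in best-arm identification. This proposition and all the corollaries are proved in Appendix C.

### 4.3 When adaptation is free

Give class $j$ a complexity $c_j$, with $0<c_1\le\dots\le c_J$. Let $\mathbf c\triangleq(c_{s_k})_k$ and $q\triangleq p/(p+1)$, with $q=1$ if $p=\infty$. MALocate guarantees $\mathcal L_n^p\lesssim\|\mathbf c\|_q/n$ in matrix completion. We can now say in which models such a guarantee is possible. Define

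$$\kappa_p\triangleq\sup_{i\le j,\ T>0}\frac{T\,w_{i,j}(T)^2}{c_i^{\,q}\,c_j^{\,1-q}} .$$

**Corollary 3.** *With probability $0.995$, Triage has $\mathcal L^p_n\le81L\kappa_p\|\mathbf c\|_q/n$ for all $p$ simultaneously. Conversely, if $\mathcal L^p_\star\le\kappa\|\mathbf c\|_q/n$ for all $K$, $n$ and $\mathbf s$, then $\kappa_p\le320\kappa$.*

For the max loss the condition is $w_{i,j}^2\lesssim c_i/T$, so fully adaptive confidence sets are necessary. For the sum loss it is only $w_{i,j}^2\lesssim\sqrt{c_ic_j}/T$.

**Remark 1.** At the other extreme, if $w_{i,j}\asymp w_{j,j}$, then $e_k(n)\asymp w_{s_k,s_k}(n/K)$. Uniform allocation is then optimal up to logarithms, for every profile and every $p$. By Low (1997), this conclusion applies to Hölder classes in the sup norm.

## 5 Allocation without adaptive confidence sets

We now turn to the Gaussian sequence model. Let the smoothness range over a fixed finite set with extremes $\underline\beta\le\overline\beta$. Write profiles as $\beta_1\le\dots\le\beta_K$, and let $n\ge K$.

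**Corollary 4** (window of free adaptation). *Up to constants and powers of $\log(2K)$,*

$$\mathcal L^p_\star\asymp\max_{k\le m}k^{1/p}(m/n)^{a(\min(\beta_m,2\beta_k))}.$$

*It matches the informed minimax loss up to such factors, for all $K$, $n$ and profiles, if and only if*

$$(1-1/p)(2\overline\beta+1)\le4\underline\beta+1. \tag{3}$$

*Otherwise the ratio of the two losses can be a positive power of $K$.*

For $p=\infty$, condition (3) is the classical window $\overline\beta\le2\underline\beta$. For $p=1$ it always holds. In that case we can remove the classes and the logarithmic factors altogether.

A *filter* is a nonincreasing, finitely supported sequence $h$ with values in $[0,1]$. For $\mathbf h=(h^1,\dots,h^K)$, put

$$
\mathrm{bias}(\mathbf h)\triangleq\sum_{k,i}(1-h_i^k)^2(\theta_i^k)^2,\qquad
S(\mathbf h)\triangleq\sum_k\|h^k\|_2,\qquad
F(\mathbf h)\triangleq\mathrm{bias}(\mathbf h)+\frac{S(\mathbf h)^2}{n}.
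$$

Multiplying the mean of $T_k$ samples coordinatewise by $h^k$ gives variance $\|h^k\|_2^2/T_k$. By Cauchy–Schwarz, $\mathcal R_n\triangleq\inf_{\mathbf h}F(\mathbf h)$ is therefore the risk of an oracle that knows every $\theta^k$ and picks both the filters and a real-valued allocation. For $K=1$ this is the classical monotone oracle (Kneip, 1994; Cavalier and Tsybakov, 2001).

**Theorem 4.** *Let $0<\eta\le1/8$ and $n\ge K/\eta$. There is a four-stage strategy such that, for all $\theta^1,\dots,\theta^K\in\ell_2$,*

$$\mathbb E\mathcal L^1_n\le(1+C\eta)\,\mathcal R_n+C_\eta\frac{K^2\log\log(16K)}{n},$$

*where $C$ is numerical and $C_\eta$ depends only on $\eta$.*

**Theorem 5.** *For every $A\ge1$ there are $c_A>0$ and $K_A$ such that, whenever $n\ge K\ge K_A$, every strategy has a problem on which*

$$\mathbb E\mathcal L^1_n\ge A\,\mathcal R_n+c_A\frac{K^2\log\log K}{n}.$$

The proofs are in Appendices D and E. The idea behind Theorem 4 is that a uniform pilot estimates the energy in $D_k$ coordinates of task $k$ to within about $\sqrt{D_k}\,K/n$. With $S=\sum_k\sqrt{D_k}$, the total uncertainty is $SK/n\le\eta S^2/n+K^2/(\eta n)$. The first term is a small fraction of what the oracle would pay to estimate these coordinates.

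**Remark 2.** The minimax linear filters of Pinsker (1980) are filters in our sense. Let $\theta^k\in\Theta(\beta_k)$ with $\beta_k\in[\underline\beta,\overline\beta]$, let $n/K\to\infty$, and let $n\ge K\log K$. Under any fixed allocation, half of the tasks get at most $2n/K$ samples, so the sum of the Pinsker risks is at least of order $K(K/n)^{a(\overline\beta)}$. The remainder in Theorem 4 is negligible in comparison. Letting $\eta\to0$ slowly, we match the best such sum *with its exact constant*, however wide the smoothness range is.

## 6 Conclusion and discussion

We showed that the radii of single-task confidence sets determine what active allocation can achieve. The max loss needs these sets to be fully adaptive. Other losses need less, and the sum loss over Sobolev classes allows adaptation with no first-order cost.

The general results assume nested classes and i.i.d. samples within each task. For a given model they leave logarithmic gaps, which Theorems 4 and 5 close for the Gaussian sum loss. Triage is computationally efficient only when the underlying confidence balls are. A natural next step is to let the learner also choose its measurements within each task, in which case different confidence balls can no longer share their samples.

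## References

- Antos, Grover, Szepesvári (2010). Active learning in heteroscedastic noise. *Theor. Comput. Sci.*
- Belitser (2015). Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286.
- Birgé (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes* 36.
- Blais, Brody (2019). Optimal separation and strong direct sum for randomized query complexity. *CCC*.
- Bull (2013). Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*
- Cai, Low (2006). Adaptive confidence balls. *Ann. Statist.*
- Carpentier, Klopp, Löffler, Nickl (2018). Adaptive confidence sets for matrix completion. *Bernoulli*.
- Carpentier, Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Cavalier, Tsybakov (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*
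- Daniels (1945). The statistical theory of the strength of bundles of threads I. *Proc. R. Soc. A*.
- Efromovich (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.*
- Haupt, Castro, Nowak (2011). Distilled sensing. *IEEE Trans. Inf. Theory*.
- Karnin, Koren, Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- Kneip (1994). Ordered linear smoothers. *Ann. Statist.*
- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Locatelli, Carpentier, Kpotufe (2017). Adaptivity to noise parameters in nonparametric active learning. *COLT*.
- Locatelli, Carpentier, Valko (2019). Active multiple matrix completion with adaptive confidence sets. *AISTATS*; arXiv:2605.02458.
- Low (1997). On nonparametric confidence intervals. *Ann. Statist.*
- Minsker (2012). Plug-in approach to active learning. *JMLR*.
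- Nemirovski, Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*
- Riquelme, Ghavamzadeh, Lazaric (2017). Active learning for accurate estimation of linear models. *ICML*.
- Robins, van der Vaart (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*
- Spokoiny (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*

## A Upper bound for Triage

**Lemma 1.** *If $\theta\in\Theta_s$, then with probability at least $1-\alpha$ the output of Diagnose satisfies $\hat s\le s$ and $\rho(\hat\theta,\theta)\le9w_{\hat s,s}(T)$.*

*Proof.* For a pair $(i,j)$, call a kept center *right* if it is within $w_{i,j}$ of $\theta$, and *wrong* otherwise. By (2), a batch gives a right center with probability at least $0.8$ for the pairs $(s,j)$, $j\ge s$. It gives a wrong center with probability at most $0.1$ for the pairs $(i,s)$, $i<s$. These are $J$ pairs in all. By Hoeffding's inequality, with probability at least $1-Je^{-0.18B}\ge1-\alpha$, each pair of the first kind has more than $B/2$ right centers, and each pair of the second kind has at most $B/2$ wrong ones.

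Work on this event. Every $z_{s,j}$ is defined, because right centers are within $2w_{s,j}$ of each other. For each of the $J$ pairs, any set of more than $B/2$ kept centers contains a right one. So $\rho(z_{i,j},\theta)\le3w_{i,j}$ whenever $z_{i,j}$ is defined. In particular $\rho(z_{s,s},z_{s,j})\le6w_{s,j}$ for all $j\ge s$, which gives $\hat s\le s$. Finally,

$$\rho(z_{\hat s,\hat s},\theta)\le\rho(z_{\hat s,\hat s},z_{\hat s,s})+\rho(z_{\hat s,s},\theta)\le9w_{\hat s,s}.\qquad\square$$

*Proof of Theorem 1.* Each of the $R$ rounds uses at most $n/R$ samples. Relabel the tasks so that $\theta^l\in\Theta_{s_l}$ for all $l$. Say that a call on task $l$ *fails* if the conclusion of Lemma 1 with $s=s_l$ is false. Given the past, this has probability at most $\alpha$.

Consider the round in which task $k$ is retired, with $N$ active tasks. Suppose that its own call does not fail, and that at most $N/4$ calls fail in this round. Task $k$ and the tasks kept active form more than $N/2$ tasks with $\hat s^l\ge\hat s^k$. More than $N/4$ of them did not fail, and hence have $s_l\ge\hat s^k$. Since the profile is sorted, $m\triangleq\lfloor N/4\rfloor+1$ satisfies $s_m\ge\hat s^k$. Also $n/(RBN)\ge n/(Lm)$. Therefore

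$$\rho(\hat\theta^k,\theta^k)\le9\,w_{\min(s_m,s_k),\,s_k}\big(n/(Lm)\big).$$

If $m\ge k$, this radius is one of the terms of $e_k(n/L)$. If $m<k$, it is at most $w_{s_k,s_k}(n/(Lk))\le e_k(n/L)$.

In each round, Markov's inequality bounds the probability of more than $N/4$ failures by $4\alpha$. The bound for task $k$ thus fails with probability at most $5R\alpha$. There are at most $2K$ calls in total, so with probability at least $1-2K\alpha$ none fails. $\square$

## B Lower bound in a general model

*Proof of Theorem 3.* Fix a finite $(\varepsilon'-\varepsilon)$-net of $\Theta$. We consider single-task procedures that take at most $n$ samples and output a point of the net. Let $\mathrm{err}(\theta)$ be the probability that the error exceeds $\varepsilon'$, and let $\mathrm{time}(\theta)\triangleq\mathbb E_\theta\tau$. We extend both to priors by averaging.

Steps 1 and 2 show that, for any finitely supported priors $\nu$ on $\Theta_{s_k}$ and $\pi_m$ on $\Theta_{s_m}$, some procedure satisfies

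$$\mathrm{err}(\nu)\le8\delta,\qquad\sum_m\mathrm{time}(\pi_m)\le8n. \tag{4}$$

**Step 1: a random problem.** Give the tasks independent marks. Each mark $m\in[K-1]$ has probability $1/(4K)$. The mark $\star$ has probability $k/(4K)$. The mark $K$ has the remaining probability, which is at least $1/2$. A task marked $m$ draws its parameter from $\pi_m$ and has *height* $m$. A task marked $\star$ draws it from $\nu$ and has height $k$.

Let $\mathcal G_l$ be the event that, for every $t\in[K-1]$, fewer than $t$ of the tasks other than $l$ have height at most $t$. This event is independent of task $l$, and we claim that $\mathbb P(\mathcal G_l)\ge1/2$.

Indeed, $\mathbb P(\text{height}\le t)\le t/(2K)$ for $t<K$. Generate the heights from independent uniform variables by the quantile transform, and let $\hat G$ be the empirical distribution function of the $K-1$ relevant uniforms. If $\mathcal G_l$ fails at $t$, then $\hat G(u)\ge2u$ at $u=t/(2K)$. The process $\hat G(u)/u$ is a nonnegative reverse martingale with mean one, so it reaches $2$ with probability at most $1/2$ (Daniels, 1945).

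On $\mathcal G_l$, whatever the mark of task $l$, at most $t$ tasks have height at most $t$, for every $t\in[K]$. So the $t$-th smallest height is at least $t$, and the corresponding parameter lies in $\Theta_{s_t}$. Thus, on $\bigcup_l\mathcal G_l$, the problem belongs to $\mathcal P(\mathbf s)$ and at most $k$ tasks are marked $\star$.

**Step 2: the procedure.** Draw $l$ uniformly from $[K]$, and draw the other tasks conditionally on $\mathcal G_l$. Run the strategy with the real task in position $l$, simulating all other samples. Output $\hat\theta^l$, rounded to the net.

To analyze this procedure, run the strategy on the random problem of Step 1, and let $T_l$ be the number of samples of task $l$. Then

$$
n\ge\sum_{l,m}\mathbb E\big[T_l\,\mathbf 1\{l\text{ is marked }m\}\,\mathbf 1_{\mathcal G_l}\big]\ge K\cdot\frac1{4K}\cdot\frac12\sum_m\mathrm{time}(\pi_m).
$$

Next, condition on the marks and parameters, and apply the hypothesis to the set of starred tasks. This gives

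$$
\delta k\ge\sum_l\mathbb P\big(l\text{ is marked }\star,\ \mathcal G_l,\ \rho(\hat\theta^l,\theta^l)>\varepsilon\big)\ge K\cdot\frac k{4K}\cdot\frac12\,\mathrm{err}(\nu).
$$

These two bounds are (4).

**Step 3: removing the priors.** We use the classical compactness argument of Wald and Le Cam. Describe a procedure by the probabilities $\phi_{t,z}(y_1,\dots,y_t)$ that it stops at time $t\le n$ with output $z$, given the samples. These functions are nonnegative and sum to one almost everywhere. Conversely, every such array defines a procedure: draw one uniform variable, and stop at the first $(t,z)$, in lexicographic order, at which the cumulative sum exceeds it.

The set $\Phi$ of these arrays is convex, and it is weak-$*$ compact in $\prod_{t,z}L^\infty(\mu^{\otimes t})$. By domination, the functions

$$\mathrm{err}(\theta)-8\delta\quad(\theta\in\Theta_{s_k}),\qquad\sum_m\mathrm{time}(\theta_m)-8n\quad(\theta_m\in\Theta_{s_m})$$

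are affine and continuous on $\Phi$. We need a point at which all of them are nonpositive.

Suppose that there is none. By compactness, there is none for some finite subfamily. The image of $\Phi$ under this subfamily is compact, convex and disjoint from the nonpositive orthant. By separation, some convex combination of the subfamily is strictly positive on $\Phi$. Any such combination has the form

$$\lambda\big(\mathrm{err}(\nu)-8\delta\big)+(1-\lambda)\Big(\sum_m\mathrm{time}(\pi_m)-8n\Big)$$

with $\lambda\in[0,1]$ and finitely supported priors. This contradicts (4). $\square$

*Proof of Theorem 2.* Suppose that the hypothesis of Theorem 3 holds with $\delta=1/80$, and take $\varepsilon<\varepsilon'<e_k(80n)$. Since the classes are nested, the resulting procedure has $m\sup_{\Theta_{s_m}}\mathbb E_\theta\tau\le8n$ for every $m$.

For $m\ge k$, run it on at most $80n/m$ samples. Report radius $\varepsilon'$ if it has stopped, and an infinite radius otherwise. By Markov's inequality, this ball satisfies (2) for the pair $(s_m,s_k)$ with $w=\varepsilon'$. Hence $e_k(80n)\le\varepsilon'$, a contradiction.

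So there are a problem and a set of at most $k$ tasks in which the number $N$ of errors larger than $\varepsilon$ has $\mathbb EN>k/80$. The claim follows from $\mathbb EN\le k/160+k\,\mathbb P(N>k/160)$. $\square$

## C Proofs of the consequences

*Corollary 1.* Theorem 2 gives $\mathcal L^p_\star\ge(k/160)^{1/p}e_k(80n)^2$ for each $k$. The upper bound follows from Theorem 1 and $e_k^2\le k^{-1/p}\Psi$.

An informed strategy can call Diagnose once on task $\sigma(k)$, with $T=n/(Lk)$. This fits the budget, and Lemma 1 gives error at most $9w_{s_k,s_k}(n/(Lk))$. For the informed lower bound, fix the parameters of the last $K-k$ tasks, and apply Theorem 2 to the first $k$ with the constant profile $s_k$. $\square$

*Corollary 2.* The lower bound is Theorem 3 with $k=1$. For the upper bound, run a sequential $(\varepsilon,\delta/2)$-ball of nearly minimal cost on each task in turn, and halt if the budget runs out. By Markov's inequality, it runs out with probability at most $\delta/2$. $\square$

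*Corollary 3.* Since $m\,c_{s_m}^q\le\|\mathbf c\|_q^q$, we have $e_k(n/L)^2\le L\kappa_p\,c_{s_k}^{1-q}\|\mathbf c\|_q^q/n$. Taking the $\ell_p$ norm over $k$ and applying Theorem 1 gives the first claim.

For the converse, fix $i\le j$ and $T$. Let $x=(c_j/c_i)^q$, $K=\lfloor x\rfloor+1$, $n=TK/80$ and $\mathbf s=(j,i,\dots,i)$. Then $\|\mathbf c\|_q\le2^{1/q}c_j\le4c_j$. Theorem 2 with $k=1$ gives

$$w_{i,j}(T)^2\le\mathcal L^p_\star\le\frac{320\,\kappa\,c_j}{Tx}=\frac{320\,\kappa\,c_i^qc_j^{1-q}}T.\qquad\square$$

*Corollary 4.* The formula follows from Corollary 1 and Proposition 1, whose upper bound is trivial for $T<1$. The informed loss is given by the diagonal terms $m=k$.

If $\beta_m\le2\beta_k$, the term $(k,m)$ is at most the term $(m,m)$. Otherwise, set

$$t=\frac nm\ge1,\qquad u=\frac mk,\qquad\zeta=\frac1{4\beta_k+1},\qquad\gamma=\zeta-\frac1{2\beta_m+1}.$$

Then $a(2\beta_k)=(1+\zeta)a(\beta_k)$ and $a(\beta_m)-a(2\beta_k)=\gamma$. So the ratios of the term $(k,m)$ to the terms $(k,k)$ and $(m,m)$ are

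$$(u/t^\zeta)^{a(\beta_k)}\qquad\text{and}\qquad u^{-1/p}t^\gamma .$$

Under (3) we have $\gamma\le\zeta/p$. The first ratio is then at most one if $u\le t^\zeta$, and the second is at most one otherwise.

If (3) fails, then $\overline\beta>2\underline\beta$. Take $\beta_1=\underline\beta$, all other $\beta_l=\overline\beta$, and $(k,m)=(1,K)$. Choose $\zeta'>\zeta$ with $\gamma>\zeta'/p$, and choose $n$ so that $K=t^{\zeta'}$. Both ratios are positive powers of $K$, and every other diagonal term is at most the term $(K,K)$. $\square$

*Proposition 2.* Let $\theta=(\ell,v)\in[H]\times\{0,1\}$ and $\rho(\theta,\theta')=|v\Delta^\ell-v'\Delta^{\ell'}|$. A sample always reveals the label $\ell$, and it reveals $v$ with probability $2^{\ell-H}$. For $j,r\in[H]$, set

$$\Theta_j=\{(\ell,0):\ell>H-j\},\qquad\Theta_{H+r}=\Theta_H\cup\{(\ell,1):\ell\le r\}.$$

The profile $\mathbf s^r$ has $s_1=H+r$, and $s_m=H+1-\ell$ for $2^\ell\le m<2^{\ell+1}$, $\ell\in[H]$.

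In $\mathcal P(\mathbf s^r)$, fewer than $2^{r+1}$ tasks have label $r$. Read all the labels, sample these tasks until $v$ is revealed, and guess $v=0$ elsewhere. All errors are then at most $\Delta^{r-1}$, and the expected number of samples is at most $2(K+1)$. Markov's inequality gives the first claim.

For the second, let task 1 be $(H,0)$, and take $2^\ell$ further tasks $(\ell,0)$ for each $\ell$. This problem is in every $\mathcal P(\mathbf s^r)$. It stays in $\mathcal P(\mathbf s^r)$ if one of the tasks $(r,0)$ is changed to $(r,1)$. The two runs can be coupled to agree until $v$ is revealed for that task, and no output is at distance less than $\Delta^r/2$ from both parameters. So $v$ is revealed with probability at least $0.8$. On the original problem, that task therefore receives at least $0.8\cdot2^{H-r}$ samples in expectation. Summing over the tasks gives $0.8H2^H=0.4H(K+1)$. $\square$

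## D Upper bound for the sum loss

We prove Theorem 4. Below, $C$ denotes numerical constants. Set

$$T=\lfloor\eta n/K\rfloor\ge\frac{\eta n}{2K},\qquad G=\lceil\log_2(16K)\rceil\ge4,\qquad D_0=\lceil4\log G\rceil .$$

For $b\ge1$, let $D_b=2^bD_0$, and let block $b$ consist of the coordinates in $(D_{b-1},D_b]$. Put

$$x_b=D_0+(b-2G)_+\le D_b,\qquad u_b=\frac{32\sqrt{D_bx_b}}{\eta T}.$$

For a given task, $a_b$ denotes the sum of $\theta_i^2$ over block $b$. A *scan* with $t$ samples of mean $\bar y$ computes $\hat a_b=\sum_{i\in\text{block }b}(\bar y_i^2-1/t)$. It returns $D_b$ for the last $b$ with $\hat a_b>u_b$, or $D_0$ if there is none.

**The strategy.** Each stage uses fresh samples.

1. Scan every task with $T$ samples.
2. Rescan, with $GT$ samples each, the $K'=\lfloor K/G\rfloor$ tasks with the largest outputs. Let $\bar D_k$ be the output of the last scan of task $k$.
3. Draw $T$ samples of every task, with means $\bar y^k$. Among filters $f^k$ supported in $[1,\bar D_k]$, let $\hat{\mathbf h}$ minimize
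$$\hat F(\mathbf f)=-\sum_{k,i}g_i^k\big((\bar y_i^k)^2-1/T\big)+S(\mathbf f)^2/n,\qquad g_i^k\triangleq1-(1-f_i^k)^2 .$$
4. Draw $\lceil(1-4\eta)n\|\hat h^k\|_2/S(\hat{\mathbf h})\rceil$ samples of task $k$, and output their mean multiplied by $\hat h^k$. If $\hat h^k=0$, output $0$ without sampling.

Stage 2 removes false alarms by retesting, as in distilled sensing (Haupt et al., 2011). The strategy uses at most $3\eta n+(1-4\eta)n+K\le n$ samples. Conditioning on the first three stages gives

$$\mathbb E\mathcal L^1_n\le\mathbb EF(\hat{\mathbf h})/(1-4\eta). \tag{5}$$

**Lemma 2.** *Consider a scan with $t=\lambda T$ samples, $\lambda\ge1$. If $a_b\le u_b/2$, then $\mathbb P(\hat a_b>u_b)\le e^{-\lambda x_b}$. In all cases, $a_b\,\mathbb P(\hat a_b\le u_b)\le2u_b$.*

*Proof.* A chi-square variable with $d$ degrees of freedom and noncentrality $\nu$ exceeds $d+\nu+2\sqrt{(d+2\nu)x}+2x$ with probability at most $e^{-x}$ (Birgé, 2001, Lemma 8.1). Take $d\le D_b$, $\nu=ta_b$ and $x=\lambda x_b$, and use $2\sqrt{2\nu x}\le\nu/2+4x$. With probability at least $1-e^{-\lambda x_b}$,

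$$\hat a_b\le\tfrac32a_b+8\sqrt{D_bx_b}/T\le\tfrac32a_b+u_b/4 .$$

This proves the first claim. The second is trivial if $a_b\le2u_b$. Otherwise, note that $\hat a_b$ has mean $a_b$ and variance at most $2D_b/T^2+4a_b/T$. Chebyshev's inequality gives $a_b\mathbb P(\hat a_b\le u_b)\le4D_b/(T^2u_b)+16/T\le u_b$. $\square$

Let $D_k^\circ$ be $D_b$ for the last block of task $k$ with $a_b>u_b/2$, or $D_0$ if there is none. It is finite because $u_b\to\infty$. By Lemma 2 and the Borel–Cantelli lemma, scans are almost surely well defined.

**Lemma 3.** *We have $\mathbb E\sum_k\sqrt{\bar D_k}\le2\sum_k\sqrt{D_k^\circ}+CK\sqrt{D_0}$.*

*Proof.* For the analysis, generate both scans for every task, and let $X_k,X_k'$ be the square roots of their outputs. Call a scan *false* if its output exceeds $D^\circ_k$. We have $\sum_b2^{b/2}e^{-(b-2G)_+}\le C2^G$, $2^G\le32K$ and $Gx_b\ge G+(b-2G)_+$. Lemma 2 therefore gives

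$$\mathbb E[X_k\mathbf 1\{\text{first scan false}\}]\le CK\sqrt{D_0},\qquad\mathbb E[X_k'\mathbf 1\{\text{second scan false}\}]\le C\sqrt{D_0}. \tag{6}$$

So the rescanned tasks contribute at most $\sum_k\sqrt{D^\circ_k}+CK\sqrt{D_0}$ in expectation.

The other tasks contribute the $K-K'$ smallest of the $X_k$. Let $N$ be the number of false first scans. If $N\le K'$, at least $K-K'$ first scans are not false, so this contribution is at most $\sum_k\sqrt{D_k^\circ}$. In all cases it is at most

$$\sum_k\sqrt{D^\circ_k}+\sum_kX_k\mathbf 1\{\text{first scan of }k\text{ false}\}\,\mathbf 1\{N_{-k}\ge K'\},$$

where $N_{-k}$ counts the false first scans of the tasks other than $k$. The first scans are independent, and each is false with probability at most $\sum_be^{-x_b}\le3G^{-3}$. Hence

$$\mathbb P(N_{-k}\ge K')\le e^{-K'}\,\mathbb Ee^{N_{-k}}\le e^{1-K/G+6K/G^3}\le e^{1-K/(2G)}\le C/K .$$

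By independence and (6), the last sum has expectation at most $CK\sqrt{D_0}$. $\square$

*Proof of Theorem 4.* Fix any $\mathbf h$. Let $\tilde{\mathbf h}$ be obtained by setting to zero all entries below $\eta$, so that $F(\tilde{\mathbf h})\le(1-\eta)^{-2}F(\mathbf h)$. The support of $\tilde h^k$ has length at most $\|h^k\|_2^2/\eta^2$. Let $b_k\ge0$ be the smallest index for which $[1,D_{b_k}]$ contains this support, and let $\Sigma=\sum_k\sqrt{D_{b_k}}$. Then

$$K\sqrt{D_0}\le\Sigma\le K\sqrt{D_0}+\sqrt2\,S(\mathbf h)/\eta. \tag{7}$$

**The cutoffs are not too large.** If $D_k^\circ>D_{b_k}$, the block ending at $D_k^\circ$ lies outside the support of $\tilde h^k$. It then contributes at least $16\sqrt{D_k^\circ}/(\eta T)$ to $\mathrm{bias}(\tilde{\mathbf h})$. Thus $\sum_k\sqrt{D_k^\circ}\le\Sigma+\eta TF(\tilde{\mathbf h})$, and Lemma 3 gives

$$\mathbb E\sum_k\sqrt{\bar D_k}\le C\Sigma+2\eta TF(\tilde{\mathbf h}). \tag{8}$$

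**The cutoffs are not too small.** Let $\bar h^k$ be $\tilde h^k$ set to zero beyond $\bar D_k$. A block $b\le b_k$ is removed only if one of the two scans has $\hat a_b\le u_b$, and its removal adds at most $a_b$ to the bias. By Lemma 2, the expected addition is at most $4u_b$. Moreover,

$$x_{b_k}\le D_0+2\cdot2^{(b_k-2G)/2}\le D_0+\Sigma/K .$$

Summing the geometric series in $b$, we obtain

$$\mathbb EF(\bar{\mathbf h})\le F(\tilde{\mathbf h})+\frac{C}{\eta T}\,\Sigma\sqrt{D_0+\Sigma/K}. \tag{9}$$

**The selected filters are good.** In stage 3, write $\bar y^k=\theta^k+\xi^k/\sqrt T$. For a random variable $W$ that does not depend on $\mathbf f$,

$$\hat F(\mathbf f)+W-F(\mathbf f)=\frac2{\sqrt T}\sum_{k,i}(1-g_i^k)\theta_i^k\xi_i^k-\frac1T\sum_{k,i}g_i^k\big((\xi_i^k)^2-1\big).$$

Each $g^k$ is a convex combination of the indicators of $[1,D]$, $0\le D\le\bar D_k$. The right-hand side and $\mathrm{bias}(\mathbf f)$ are both affine in $g$. So the right-hand side is at most $\eta\,\mathrm{bias}(\mathbf f)+Z$ in absolute value, where $Z=\sum_k(U_k+V_k)$ and

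$$
U_k=\sup_{D\ge0}\Big\{\frac2{\sqrt T}\Big|\sum_{i>D}\theta_i^k\xi_i^k\Big|-\eta\sum_{i>D}(\theta_i^k)^2\Big\},\qquad
V_k=\frac1T\max_{D\le\bar D_k}\Big|\sum_{i\le D}\big((\xi^k_i)^2-1\big)\Big|.
$$

The sums $\sum_{i>D}\theta^k_i\xi^k_i$ have the joint law of a Brownian motion at the times $\sum_{i>D}(\theta^k_i)^2$. A Brownian motion with variance $4/T$ and drift $-\eta$ has expected supremum $2/(\eta T)$, so $\mathbb EU_k\le4/(\eta T)$. Doob's $L_2$ inequality gives $\mathbb E[V_k\mid\bar D_k]\le3\sqrt{\bar D_k}/T$. With (8),

$$\mathbb EZ\le\frac{4K}{\eta T}+\frac{C\Sigma}T+6\eta F(\tilde{\mathbf h}). \tag{10}$$

Since $\hat F(\hat{\mathbf h})\le\hat F(\bar{\mathbf h})$, we have $(1-\eta)F(\hat{\mathbf h})\le(1+\eta)F(\bar{\mathbf h})+2Z$. Combining this with (5), (9) and (10) gives

$$\mathbb E\mathcal L_n^1\le(1+C\eta)F(\mathbf h)+\frac C{\eta^2n}\big(K\Sigma\sqrt{D_0}+K^{1/2}\Sigma^{3/2}\big).$$

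By Young's inequality, the last term is at most $(\eta^3\Sigma^2+C_\eta K^2D_0)/n$. By (7), $\eta^3\Sigma^2\le2K^2D_0+4\eta S(\mathbf h)^2$. Finally $D_0\le C\log\log(16K)$, and we take the infimum over $\mathbf h$. $\square$

## E Lower bound for the sum loss

*Proof of Theorem 5.* We use a mixture over scales, as in adaptive testing (Spokoiny, 1996), weighted so that every scale contributes equally to the loss.

Let $d$ range over the powers of two in $[\sqrt K,K]$, and let $Q\asymp\log K$ be their number. Set

$$T=\lceil8n/K\rceil\le9n/K,\qquad v_d=\sqrt{(\log Q)/d},\qquad\gamma=1/(216A).$$

For large $K$ we have $Q\ge16$ and $v_d\le1/8$. Draw the tasks independently. With probability $\gamma v_d/Q$, a task has *type* $d$: its coordinates in $(d,2d]$ are independent uniform signs times $\sqrt{v_d/T}$, and its other coordinates vanish. With the remaining probability, which is at least $1/2$, the task is zero. Let $\mathbb P_d$ and $\mathbb P_0$ denote conditioning on task 1 being of type $d$ or zero.

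**Task 1 often gets few samples.** Permuting the tasks at random does not change the Bayes risk, so we may assume that the strategy is symmetric. Then $\mathbb ET_1\le n/K$. Hence $\mathbb E_0T_1\le2n/K$ and $\mathbb P_0(T_1\le T)\ge3/4$.

Let $\mathcal F$ be generated by the first $T$ samples of task 1, all samples of the other tasks, and the internal randomness. The event $\{T_1\le T\}$ is $\mathcal F$-measurable, and so is $\hat\theta^1$ on this event. On $\mathcal F$, the likelihood ratios of the $\mathbb P_d$ with respect to $\mathbb P_0$ involve disjoint coordinates, so they are independent under $\mathbb P_0$. Each has mean one and second moment

$$\cosh(v_d)^d\le e^{dv_d^2/2}=\sqrt Q .$$

The chi-square divergence of $Q^{-1}\sum_d\mathbb P_d$ from $\mathbb P_0$ on $\mathcal F$ is thus at most $Q^{-1/2}$. The total variation distance is at most $Q^{-1/4}/2\le1/4$, and therefore

$$\frac1Q\sum_d\mathbb P_d(T_1\le T)\ge\frac12 .$$

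**The loss of the strategy.** Let $\bar y$ be the mean of the first $T$ samples of task 1. Under $\mathbb P_d$, for $i\in(d,2d]$, the variance of $\theta_i^1$ given $\mathcal F$ is

$$\frac{v_d}T\Big(1-\tanh^2\big(\sqrt{Tv_d}\,\bar y_i\big)\Big).$$

Since $\mathbb E_d\tanh^2(\sqrt{Tv_d}\,\bar y_i)\le v_d^2+v_d\le1/4$, we get

$$\mathbb E_d\|\hat\theta^1-\theta^1\|_2^2\ge\frac{dv_d}T\Big(\mathbb P_d(T_1\le T)-\frac14\Big).$$

Multiplying by $\gamma v_d/Q$ and summing over types and tasks gives

$$\mathbb E\mathcal L^1_n\ge\frac{\gamma K\log Q}{4T}\ge\frac{\gamma K^2\log Q}{36n}.$$

**The loss of the oracle.** Use the indicator of $[1,2d]$ as the filter for a task of type $d$, and the zero filter for a zero task. The bias vanishes. The norms $\|h^k\|_2$ are i.i.d., bounded by $\sqrt{2K}$, and have mean $\gamma\sqrt{2\log Q}$. Hence, for $K\ge K_A$,

$$n\,\mathbb E\mathcal R_n\le2\gamma^2K^2\log Q+2\gamma K^{3/2}\sqrt{\log Q}\le3\gamma^2K^2\log Q .$$

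Since $3A\gamma=1/72$, we conclude that $\mathbb E[\mathcal L_n^1-A\mathcal R_n]\ge\gamma K^2\log Q/(72n)$ under the prior. Some problem in its support satisfies the same bound, and $\log Q\asymp\log\log K$. $\square$
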